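\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\conv}{conv}

\title{The Complexity of Tensor PCA with Arbitrary Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of a unit vector $x$ from $Y=W+\lambda x^{\otimes p}$, where $W$ is a Gaussian tensor and $x$ is known to lie in an arbitrary set $K\subseteq\R^n$. Let $\lambda_D(K)$ be the largest signal strength at which some prior on $K$ gives a lower bound against degree-$D$ polynomial tests, and let $K^\eps$ be the $\eps$-neighborhood of $K$.

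We prove that for every $K$, every order $p\ge2$ and every $2\le D\le n$, a vector with correlation $\eps$ with $x$ can be found in time $n^{O(pD)}$ whenever $\lambda\gtrsim p\log n\cdot\lambda_D(K^\eps)$. The algorithm needs only example signals, or one precomputed tensor per degree. Thus a low-degree lower bound for \emph{detecting} slightly perturbed signals is the only possible obstruction to efficient \emph{recovery}. The radius $\eps$ cannot be reduced.

For every model of structured sparsity, and for low-rank signals, the neighborhood can be dropped. This gives algorithms that match the low-degree bound for all these models, up to a logarithm at fixed $p$. For an arbitrary family of supports we express the threshold through an effective dimension. Finally, for every $K$, the gap between recovery and the low-degree bound grows at most linearly with $p$. This answers a question of Choo and d'Orsi, whose bounds for sparse signals left a gap exponential in $p$.
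\end{abstract}

\section{Introduction}

In structured tensor PCA one observes
\begin{equation}\label{eq:model}\tag{STM}
Y=W+\lambda x^{\otimes p}\in\otimes^p\R^n,\qquad x\in K,
\end{equation}
where $W$ has independent $\cN(0,1)$ entries and $K$ is a known compact set of unit vectors. The task is to find a unit vector $u$ with large correlation $|\ip{u,x}|$. The whole sphere gives tensor PCA \cite{RM14}. The $k$-sparse vectors give Wigner sparse PCA when $p=2$, and sparse tensor PCA in general.

Choo and d'Orsi \cite{CdO21} studied the sparse case as a common framework for the first two problems. They showed that degree-$D$ polynomials cannot detect the spike below roughly
\begin{equation}\label{eq:star}
\lambda_*=\sqrt D\,\min\Big\{\Big(\frac n{pD}\Big)^{p/4},\ \Big(\frac k{pD}\Big)^{p/2}\Big\},
\end{equation}
and they gave a recovery algorithm for small $k$. When $p$ grows, they found a gap exponential in $p$ between their lower bound and the known recovery guarantees. They asked whether it calls for better algorithms or for stronger lower bounds.

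There is a general question behind this one. A low-degree bound is a calculation about the inner product of two independent signals, and it concerns detection. Recovery algorithms are designed separately for each structure; even the two terms of \eqref{eq:star} are reached by unrelated methods. \emph{When the low-degree calculation stops giving a lower bound, must there be a recovery algorithm?} We show that there must, for every $K$, provided the calculation is allowed to perturb the signal slightly.

\subsection{Related work}

Without limits on running time, structured PCA has a general theory in terms of metric entropy \cite{CLM21}. Efficient algorithms have mostly been studied one model at a time.

\subsubsection{Sparse PCA and tensor PCA}
For very sparse signals, one searches over small sets of coordinates and extends the best set to the whole support \cite{DKWB19,CdO21}. For dense signals, the trade-off between time and signal strength comes from sum-of-squares certificates or Kikuchi matrices \cite{BGL17,WAM19,KX25}. Matching low-degree bounds appear in \cite{KWB19,DKWB19,CdO21} for detection and in \cite{FS26} for estimation.

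\subsubsection{Other structures}
In model-based sparsity \cite{BCDH10}, the support must lie in a prescribed family, such as unions of groups, subtrees or paths. Wang, Lou and Pananjady \cite{WLP23} ask whether the algorithms and barriers of sparse PCA extend to such models. In the spiked covariance model they obtain statistical rates and local convergence in general, and complete analyses for path and tree sparsity.

\subsubsection{Detection, recovery and converses to low-degree bounds}
A large low-degree likelihood ratio for one prior does not make a problem easy, since rare signals may dominate it. Buckser and Wein \cite{BW26} discuss this and construct separating polynomials in several models. Recovery can also be much harder than detection \cite{SW22}. A standard way to argue that it is hard is to find a related detection problem that is hard \cite{BJ23,Li26}. Our result is a converse to this method.

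The closest general result we know is due to Tsirkas, Wang and Zadik \cite{TWZ26}. Under regularity assumptions on the prior of a Gaussian additive model, they determine when degree-$D$ polynomials reach a squared correlation comparable to the $e^{-D}$-quantile of the overlap of two independent signals. In the models above this quantile is typically polynomially small. We reach any prescribed correlation, with no regularity assumption.

\subsection{Results}

For a prior $\pi$, with $x,x'\sim\pi$ independent, and for a compact set $K\subseteq\R^n$, define
\begin{equation}\label{eq:def}
\chi^2_D(\pi,\lambda)=\sum_{d=1}^D\frac{\lambda^{2d}}{d!}\,\E\ip{x,x'}^{pd},\qquad
\lambda_D(K)=\sup\{\lambda:\ \chi^2_D(\pi,\lambda)\le1\text{ for some $\pi$ on }K\}.
\end{equation}
The first quantity is the squared advantage of the best degree-$D$ test. So $\lambda_D(K)$ is the best lower bound that the low-degree method can prove for $K$. Write $K^\eps=\{x+e:x\in K,\ \norm e\le\eps\}$.

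\subsubsection{Arbitrary structure}

\begin{theorem}[Recovery for arbitrary structure, Informal]\label{thm:main}
Let $K$ be any compact set of unit vectors, $p\ge2$, $2\le D\le n$ and $0<\eps\le1-1/n$. Suppose that
\[
\lambda\gtrsim p\log n\cdot\lambda_D(K^\eps).
\]
Then an algorithm running in time $n^{O(pD)}$ finds, with probability $0.99$, a unit vector $u$ with $|\ip{u,x}|>\eps$.
\end{theorem}

The running time is polynomial in the cost of evaluating a general degree-$D$ polynomial in $Y$. The algorithm must learn about $K$ somehow, and Theorem~\ref{thm:formal} gives two options. With $D$ tensors that depend only on $(K,\eps,p,D)$, it succeeds for every $x\in K$. Alternatively, if $x$ is drawn from an unknown distribution on $K$, it needs only independent examples from that distribution, and the running time includes the training.

The theorem characterizes the problem with approximately structured signals. For $\eps\le1/3$, it shows that signals in $K^\eps$ can be recovered with correlation $\eps$ once $\lambda\gtrsim p\log n\cdot\lambda_D(K^{2\eps})$. By definition, degree-$D$ polynomials cannot even detect them when $\lambda\ll\lambda_D(K^\eps)$. The two bounds interleave as covering and packing numbers do.

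It follows that detection--recovery gaps in \eqref{eq:model} always come from tests that a perturbation of the signal defeats. For example, let $p=2$ and $x=\mathbf 1_S/\sqrt k$ with $\sqrt n\ll k\ll n$. Summing the entries detects the spike at $\lambda\approx n/k$, while recovery appears to need $\lambda\approx\sqrt n$ \cite{SW22}. Subtracting the mean moves $x$ by only $\sqrt{k/n}$ and defeats the sum test.

The neighborhood is necessary: the theorem is false with $K^{\eps'}$ in place of $K^\eps$, for any constants $\eps'<\eps$ (Proposition~\ref{prop:sharp}). It is also false for $p=1$, where on the sphere detection takes strength $n^{1/4}$ and recovery takes $\sqrt n$.

\subsubsection{Structured sparsity and low rank}

Let $\Gamma$ be the group of orthogonal maps that preserve $K$. Call $K$ \emph{reflective} if it consists of the unit vectors in a union of subspaces whose orthogonal projectors all lie in $\conv\Gamma$. For any family $\cF$ of subsets of $[n]$, the set $K_\cF$ of unit vectors supported inside a member of $\cF$ is reflective, because a coordinate projector is the average of the identity and a sign change. So are matrices of bounded rank and tensors of bounded Tucker rank, viewed as vectors; here one uses reflections in each mode.

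\begin{theorem}[Reflective sets]\label{thm:refl}
If $K$ is reflective, then $\lambda_D(K^\eps)=(1-\eps)^{-p}\lambda_D(K)$ for $0<\eps<1$. Hence the algorithm of Theorem~\ref{thm:main} reaches correlation $0.99$ when $\lambda\ge C^p\log n\cdot\lambda_D(K)$.
\end{theorem}

For families of supports the threshold has a simple form. Define the \emph{effective dimension}
\[
\nu_t(\cF)=\max_{\pi\text{ on }K_\cF}\ \Big\lVert\sum_i x_i^2x_i'^2\Big\rVert_{L^t}^{-1}\in[1,n].
\]

\begin{theorem}[Every family of supports]\label{thm:supports}
Let $t=pD$ and $\nu=\nu_t(\cF)\ge t$. Then $\lambda_D(K_\cF)\gtrsim\sqrt D\,(\nu/t)^{p/4}$. Conversely, if $\lambda\ge C^p\log n\cdot\sqrt D\,(\nu/t)^{p/4}$, then an algorithm with precomputed tensors reaches correlation $0.99$ in time $n^{O(t)}$, with probability $0.99$, for every $x\in K_\cF$.
\end{theorem}

So every sparsity model behaves like unstructured tensor PCA in dimension $\nu_t(\cF)$. This answers the analogue of the question of \cite{WLP23} for Wigner noise. In two cases we give the threshold and the algorithm explicitly.

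\begin{theorem}[Sparse and low-rank signals]\label{thm:explicit}
Let $K$ be either the $k$-sparse unit vectors, or the $N\times N$ matrices of rank at most $r\le N$ and unit Frobenius norm, with $n=N^2$ and $k=rN$. Let $pD\le k$ and let $\lambda_*$ be as in \eqref{eq:star}. Then $\lambda_D(K)\ge c^p\lambda_*$. If $\lambda\ge C^p\lambda_*\log n$, then an algorithm with no precomputation reaches correlation $0.99$ in time $n^{O(pD)}$, with probability $0.99$, for every $x\in K$.
\end{theorem}

For low-rank signals the second term of \eqref{eq:star} takes over as soon as $pD>r^2$. This includes running times far too small to enumerate even the rank-one matrices. For sparse signals and fixed $p$, the specialized algorithms cited above have better logarithmic factors.

\subsubsection{No exponential gap between lower bounds and algorithms}

\begin{theorem}[Dependence on the order]\label{thm:order}
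For every compact set $K$ of unit vectors and $2\le D\le n$, an algorithm with precomputed tensors reaches correlation $0.99$ in time $n^{O(pD)}$, with probability $0.99$, whenever $\lambda\gtrsim p\sqrt n\cdot\lambda_D(K)$.
\end{theorem}

There is no neighborhood here, and the factor $\sqrt n$ is optimal for fixed $p$ (Proposition~\ref{prop:sharp}). Thus the question of \cite{CdO21} is settled on the side of algorithms, for every structure.

For sparse signals and $p\ge3$, one can also use Theorem~\ref{thm:explicit} with degree $AD\le k/p$. This multiplies $\lambda_*$ by at most $A^{-p/12}$. For a large constant $A$, recovery therefore succeeds at $4^{-p}\lambda_*\log n$ in time $n^{O(pD)}$, while the degree-$D$ lower bound of \cite{CdO21} is at least of order $2^{-p}\lambda_*$. (For very sparse flat signals, their own algorithm also gives such a gain if it searches over sets of $ApD$ coordinates.)

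\paragraph{Remark}
Our computational lower bounds, like those of \cite{CdO21}, are against low-degree tests. They bear on recovery because an estimate $u$ with correlation $\eps$ gives a test once $\lambda\eps^p$ is large: evaluate $\ip{Y',u^{\otimes p}}$ on a held-out sample. They are evidence of hardness and not a proof of it, and low-degree predictions can fail for algebraic structures \cite{HW21}. Our algorithmic statements are unconditional.

\subsection{Notation and outline of paper}

\paragraph{Notation}
The letters $c,C$ and the symbols $\lesssim,\gtrsim,O(\cdot)$ involve only absolute constants. We assume that $n$ exceeds an absolute constant. We write $\norm\cdot$ for the Euclidean or Frobenius norm and $\norm\cdot_{L^m}$ for the norm of a random variable. For a random vector $g$, an independent copy is $g'$. We write $V(A_1,\dots,A_j,\cdot)$ for the contraction of the leading modes of $V$ with $A_1\otimes\dots\otimes A_j$, with dots for the open modes. For a symmetric matrix, $|U|=(U^2)^{1/2}$. Running times count real arithmetic operations, with exact Gaussian sampling and eigendecomposition.

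\paragraph{Outline}
Section~\ref{sec:ideas} presents the algorithm and Section~\ref{sec:prelim} collects tools. Section~\ref{sec:alg} proves Theorems~\ref{thm:main} and~\ref{thm:order}. Section~\ref{sec:classes} proves Theorems~\ref{thm:refl}--\ref{thm:explicit}. Section~\ref{sec:info} shows that the neighborhood is needed. Appendix~\ref{sec:deferred} has the deferred proofs.

\section{Recovering signals via witnesses and boosting}\label{sec:ideas}

An \emph{order-$q$ sample of $z$ with strength $\sigma$} is a tensor $\sigma z^{\otimes q}+W$ with standard Gaussian noise. A sample can be split into independent samples whose squared strengths add up to the original one. We treat $\lambda^2$ as a budget.

\subsection{From a failed lower bound to a witness}

\begin{definition}\label{def:witness}
A \emph{moment tensor} of even order $m$ is a tensor $V=\E g^{\otimes m}$, where $g$ is a random vector with finite $m$-th moment. It is a \emph{$\rho$-witness} for $z$ if $V\neq0$ and $\ip{V,z^{\otimes m}}\ge\rho^{m/2}\norm V$. The inequality is equivalent to
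\[
\norm{\ip{g,z}}_{L^m}^2\ge\rho\,\norm{\ip{g,g'}}_{L^m}.
\]
\end{definition}

If $\lambda_0>\lambda_D(K^\eps)$, then every prior on $K^\eps$ has a large overlap moment. By a duality argument, there are $D$ fixed moment tensors such that each $z\in K^\eps$ has a $\rho$-witness among them, of order about $2pd$ and with $\lambda_0^2\rho^p\approx d$ for some $d\le D$. Note that Definition~\ref{def:witness} does not mention $p$. We will use the same witness on samples of two different orders.

\subsection{From a witness to a weak estimate}

Suppose that $z$ has a $\rho$-witness of order $m=qJ+2$, with $J$ even. We contract the witness with $J$ order-$q$ samples and leave two modes open. The resulting matrix is then turned into a vector. This extends the partial trace method \cite{HSSS16} and the approach of estimating moments by polynomials \cite{HS17}.

\begin{algorithm}[H]
\caption{One trial}\label{alg:trial}
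\textbf{Input:} a list $\cV$ of moment tensors of order $m=qJ+2$, and an order-$q$ sample.
\begin{enumerate}
\item Let $J'=\lceil\log_2n\rceil+1$. Split the sample equally into $Y_1,\dots,Y_J,Y'_1,\dots,Y'_{J'}$.
\item Pick $V\in\cV$ uniformly. Set $U=V(Y_1,\dots,Y_J,\cdot,\cdot)$ and $A=|U|/\norm U$.
\item If $q$ is odd, set $v=A\,Y'_1(A^{\otimes(q-1)/2},\cdot)$.\\
If $q$ is even, draw $v_0\sim\cN(0,I)$, iterate $v_j=A\,Y'_j(A^{\otimes(q-2)/2},\cdot,\cdot)\,v_{j-1}$, and set $v=v_{J'}$.
\item \textbf{Return} $v/\norm v$ (or any unit vector if $U$ or $v$ is zero).
\end{enumerate}
\end{algorithm}

Ignoring factors of $q$ and $\log n$, a trial achieves $\ip{v,z}^2\approx\rho$ with a budget of $m/\rho^q$. For a general witness we can only show that this happens with probability $n^{-O(m)}$. That is enough, because repeating the trial with partly refreshed noise amplifies the probability.

\begin{algorithm}[H]
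\caption{Weak estimate}\label{alg:weak}
\textbf{Input:} as in Algorithm~\ref{alg:trial}.
\begin{enumerate}
\item Split the sample equally into $Y$ and $Y'$. Let $L=C_1m\log n$, for a large constant $C_1$.
\item Run Algorithm~\ref{alg:trial} on $(Y+Z_i)/\sqrt2$ for $\lceil Le^{8L}\rceil$ independent standard Gaussian tensors $Z_i$.
\item Among the outputs and their negatives, \textbf{return} the $v$ maximizing $\ip{Y',v^{\otimes q}}$.
\end{enumerate}
\end{algorithm}

For very sparse signals $\rho\approx m/k$. So this step plays the role of the limited brute force search of \cite{CdO21}.

\subsection{From weak estimates to recovery}

Suppose that we hold a unit vector $u$ with $\alpha=\ip{u,x}\in(0,\eps]$. The residual $z=x-\alpha u$ lies in $K^\eps$, so it has a $\rho$-witness. This is where the neighborhood enters. As in boosting and matching pursuit \cite{Sch90,MZ93}, a weak estimate of $z$ raises $\alpha^2$ by about $\rho$.

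It may take $1/\rho$ such steps, and one weak estimate at order $p$ already costs about $\lambda_0^2$. So we work at order \emph{one}. Contracting $p-1$ modes of the data with $u$ gives an order-one sample, and multiplies the strength by $\alpha^{p-1}$. A weak estimate from such a sample costs
\[
\frac m{\rho\,\alpha^{2(p-1)}}\approx\lambda_0^2\Big(\frac\rho{\alpha^2}\Big)^{p-1}\le\lambda_0^2\,\frac\rho{\alpha^2},
\]
provided $p\ge2$ and $\rho\le\alpha^2$. The step raises $\log\alpha^2$ by about $\rho/\alpha^2$. Hence the costs add up to about $\lambda_0^2\log n$, however many steps there are. If instead $\rho>\alpha^2$, one step at order $p$ raises $\alpha$ by a constant factor. The right $\rho$ varies with the residual and is unknown, so the algorithm tries budgets of increasing size.

\begin{algorithm}[H]
\caption{Boosting}\label{alg:boost}
\textbf{Input:} $Y$, and lists $\cV_1,\dots,\cV_D$ of moment tensors, with $\cV_d$ of order $m_d=2pd+2$.
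\begin{enumerate}
\item Let $M$ be the least power of two with $M\ge n^3$, $B=\lceil2\cdot10^5\log n\rceil$ and $h=10\sqrt{\log n}$. Split $Y$ equally into $BM$ samples. A \emph{batch of size $s$} merges $sM$ unused samples. If the samples ever run out, return the current $u$.
\item Run Algorithm~\ref{alg:weak} with each nonempty list on a batch of size $1$. Let $u$ be the output maximizing $\ip{Y',u^{\otimes p}}$, where $Y'$ is another batch of size $1$.
\item (One round.) Let $P=I-uu^\top$. For $s=1/M,2/M,4/M,\dots,1$:
\begin{enumerate}
\item Take batches $Y_1,Y_2,Y_3$ of size $s$. With a fresh standard Gaussian scalar $\xi$ and tensor $Z$, set
\[
y=P\,Y_1(u^{\otimes(p-1)},\cdot)+\xi u,\qquad\widetilde Y=P^{\otimes p}Y_2+(I-P^{\otimes p})Z.
\]
\item Run Algorithm~\ref{alg:weak} with each nonempty list on $y$ (order $1$) and on $\widetilde Y$ (order $p$). Each output $v$ with $Pv\ne0$ gives two candidates $\pm Pv/\norm{Pv}$.
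\item Let $\kappa=\sqrt s/60$. If a candidate $w$ has $\ip{Y_3,u^{\otimes(p-1)}\otimes(w-\kappa u)}\ge2h$, \emph{accept} it: replace $u$ by $(u+\kappa w)/\sqrt{1+\kappa^2}$ and start a new round.
\end{enumerate}
\item When a round accepts nothing, \textbf{return} $u$.
\end{enumerate}
\end{algorithm}

\section{Preliminaries}\label{sec:prelim}

\subsection{Low-degree method}

Let $Y$ follow \eqref{eq:model} with $x\sim\pi$. The Hermite expansion of the likelihood ratio \cite{KWB19} gives
\[
\chi^2_D(\pi,\lambda)=\max_{1\le\deg f\le D}\frac{(\E f(Y)-\E f(W))^2}{\operatorname{Var}f(W)}.
\]
All terms in \eqref{eq:def} are nonnegative, since $\E\ip{x,x'}^m=\norm{\E x^{\otimes m}}^2$. So if $\lambda<\delta\lambda_D(K)$ with $\delta\le1$, some prior has $\chi^2_D\le\delta^2$. Also $\lambda_D(aK)=a^{-p}\lambda_D(K)$ for $a>0$. By Carath\'eodory's theorem, finitely supported priors suffice in \eqref{eq:def}.

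If all points of $K$ have norm at least $1/n$, then $\E\ip{x,x'}^2\ge(\E\norm x^2)^2/n\ge n^{-5}$. Jensen's inequality and the term $d=2$ then give
\begin{equation}\label{eq:apriori}
\lambda_D(K)\le2^{1/4}n^{5p/4}\qquad(D\ge2).
\end{equation}

\subsection{Splitting samples}

Let $Y$ have strength $\sigma$, and let $Z_1,\dots,Z_b$ be independent standard Gaussian tensors with average $\bar Z$. Then the tensors $Y/\sqrt b+Z_j-\bar Z$ are independent samples with strength $\sigma/\sqrt b$. Conversely, $b$ independent samples of equal strength are merged by dividing their sum by $\sqrt b$, which multiplies the strength by $\sqrt b$. Neither operation requires knowing $\sigma$.

\subsection{Two Gaussian inequalities}

Both lemmas are proved in Appendix~\ref{sec:gauss}. The second is a form of a lemma of Nagda and Wein \cite[Lemma B.1]{NW26}, who used it to pass from weak to strong testing.

\begin{lemma}\label{lem:pz}
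Let $F\not\equiv0$ be a polynomial of degree at most $j$ in independent standard Gaussians. Let $G\ge0$ satisfy $\E G\le Q\,\E F^2$ with $Q>0$. For $q\ge1$, we have $G<(1+1/q)QF^2$ with probability at least $(q+1)^{-2}9^{-j}$.
\end{lemma}

\begin{lemma}\label{lem:amp}
Let $W,Z$ be independent standard Gaussian vectors. Let $f$ take values in $[0,1]$, with $\E f(W)\ge e^{-L}$. With probability at least $1-e^{-L}$ over $W$, we have $\E_Zf((W+Z)/\sqrt2)\ge e^{-8L}$.
\end{lemma}

\section{Recovery Algorithm for Arbitrary Structure}\label{sec:alg}

This section proves the formal version of Theorem~\ref{thm:main}. It allows signals of different norms, so after rescaling it applies to neighborhoods too.

\begin{theorem}\label{thm:formal}
Let $p\ge2$, $2\le D\le n$ and $\eps>0$. Let $K$ be a nonempty compact subset of $\{x:\eps+1/n\le\norm x\le1\}$, and suppose that $\lambda\ge Cp\log n\cdot\lambda_D(K^\eps)$.
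\begin{enumerate}
\item[(a)] There are lists $\cV_1,\dots,\cV_D$, of one tensor each and depending only on $(K,\eps,p,D)$, such that for every $x\in K$, Algorithm~\ref{alg:boost} returns $u$ with $|\ip{u,x}|>\eps$ with probability at least $1-n^{-10}$.
\item[(b)] A single algorithm, given $\lambda,\eps,D$ and independent draws from any distribution $\pi$ on $K$, returns such a $u$ with probability at least $0.99$ when $x\sim\pi$.
\end{enumerate}
Both algorithms run in time $n^{O(pD)}$.
\end{theorem}

We need three lemmas. The first is the perceptron argument \cite{Nov62}, and it supplies witnesses. Online learning plays a similar role in Feldman's characterization of statistical query complexity \cite{Fel17}.

\begin{lemma}\label{lem:perc}
Let $m$ be even and $\rho>0$. Let $z_1,\dots,z_T$ have norm at most $2$, with $T\ge(4/\rho)^m$. Suppose that for each $j$, the tensor $\sum_{i<j}z_i^{\otimes m}$ is not a $\rho$-witness for $z_j$. Then $\E\ip{z,z'}^m\le4\rho^m$ for $z,z'$ independent and uniform on this sequence.
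\end{lemma}

\begin{proof}
Let $a_j=\norm{\sum_{i\le j}z_i^{\otimes m}}$. Expanding the square gives
\[
a_j^2\le a_{j-1}^2+2\rho^{m/2}a_{j-1}+4^m\le(a_{j-1}+\rho^{m/2})^2+4^m.
\]
By induction, $a_j\le j\rho^{m/2}+2^m\sqrt j$. Hence $\E\ip{z,z'}^m=(a_T/T)^2\le4\rho^m$.
\end{proof}

The second lemma analyzes Algorithm~\ref{alg:weak}. Its proof is in Appendix~\ref{sec:weakproof}.

\begin{lemma}[Weak estimate]\label{lem:weak}
Let $q\ge1$ and $m=qJ+2$ with $J\ge2$ even, and let $|\cV|\le n^{3m}$. Algorithm~\ref{alg:weak} runs in time $n^{O(m)}$. Suppose that its input is an order-$q$ sample of $z$ with strength $\sigma>0$, that $\cV$ contains a $\rho$-witness for $z$, and that $\sigma^2\rho^q\ge C_0\,qm\log n$ for a large constant $C_0$. Then with probability at least $1-n^{-20}$ its output satisfies
\[
\ip{v,z}^q\ge\frac{\rho^{q/2}}{21\sqrt q}.
\]
\end{lemma}

A \emph{dictionary} consists of a number $0<\lambda_0\le n^{3p/2}/3$ and lists $\cV_1,\dots,\cV_D$, where $D\le n$ and $\cV_d$ has at most $n^{3m_d}$ moment tensors of order $m_d=2pd+2$. Put
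\[
\rho_d=\Big(\frac d{9\lambda_0^2}\Big)^{1/p}\ge n^{-3}.
\]
The dictionary \emph{covers} $z$ if some $\cV_d$ contains a $\rho_d$-witness for $z$. It then covers $-z$ as well.

\begin{lemma}[Boosting]\label{lem:boost}
Suppose that a dictionary covers $x$, that $\norm x\le1$, and that $\lambda\ge C_2\,p\lambda_0\log n$ for a large constant $C_2$. Algorithm~\ref{alg:boost} runs in time $n^{O(pD)}$. With probability at least $1-n^{-10}$, it returns a unit vector $u$ such that $x-\ip{u,x}u$ is not covered.
\end{lemma}

\begin{proof}
A batch of size $s$ has strength $\sqrt s\Lambda$, where $\Lambda=\lambda/\sqrt B$. We have $m_d\le3pd$ and $\Lambda^2\rho_d^p=d\Lambda^2/(9\lambda_0^2)$. Therefore
\begin{equation}\label{eq:budget}
\Lambda^2\rho_d^p\ge C_3\,pm_d\log n\qquad\text{for all }d,
\end{equation}
where $C_3\ge C_0$ can be made as large as we like by increasing $C_2$.

\emph{The good event.} Given the past, each new batch is an independent sample. There are $O(BMD)=O(n^4\log n)$ calls to Algorithm~\ref{alg:weak}, which gives the running time. The number of inner products with held-out batches in steps 2 and 3(c) obeys the same bound. So with probability at least $1-n^{-10}$, every call that meets the hypotheses of Lemma~\ref{lem:weak} meets its conclusion, and each of these inner products is within $h$ standard deviations of its conditional mean. We assume this from now on, and write $\alpha=\ip{u,x}$.

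\emph{The start.} Suppose that $\cV_d$ contains a $\rho_d$-witness for $x$. By Lemma~\ref{lem:weak} and \eqref{eq:budget}, step 2 gives $\Lambda\alpha^p\ge\Lambda\rho_d^{p/2}/(21\sqrt p)-2h$. Using \eqref{eq:budget} again,
\begin{equation}\label{eq:start}
\alpha^p\ge\frac{\rho_1^{p/2}}{42\sqrt p}=\frac1{126\sqrt p\,\lambda_0},\qquad\text{and so}\qquad\Lambda\alpha^p\ge28h,\quad\alpha^2\ge n^{-4}.
\end{equation}
For even $p$ we may replace $x$ by $-x$. Thus $\alpha>0$.

\emph{Accepting makes progress.} At size $s$, put $\sigma=\sqrt s\Lambda\alpha^{p-1}$. For a candidate $w$, put $\beta=\ip{w,x}$. The statistic in step 3(c) is within $2h$ of $\sigma(\beta-\kappa\alpha)$. So an accepted candidate has $\beta\ge\kappa\alpha$. Since $w\perp u$, the new $u$ is a unit vector, and its correlation is
\[
\frac{\alpha+\kappa\beta}{\sqrt{1+\kappa^2}}\ge\alpha\sqrt{1+\kappa^2}.
\]
Hence \eqref{eq:start} persists, and $\log\alpha^2$ grows by at least $s/7200$. As $\alpha\le1$, the sizes at which rounds accept add up to at most $28800\log n$. A round that ends at size $s$ uses batches of total size less than $6s$. The total size used is therefore at most $2+172800\log n+6<B$. The samples never run out, so the algorithm ends in step 4.

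\emph{A round with a covered residual accepts.} Let $z=Px=x-\alpha u$, and suppose that $\cV_d$ contains a $\rho_d$-witness for $z$. At size $s$, the vector $y$ is an order-one sample of $z$ with strength $\sigma$. The tensor $\widetilde Y$ is an order-$p$ sample of $z$ with strength $\sqrt s\Lambda$. An output $v$ with $\ip{v,z}\neq0$ gives a candidate with $\beta\ge|\ip{v,z}|$, and a candidate with $\sigma(\beta-\kappa\alpha)\ge4h$ passes the test. We find a size at which this happens, unless the round has accepted earlier.

Suppose first that $\rho_d\le\alpha^2$. Since $1/M\le\rho_d/\alpha^2\le1$, one of the sizes has $\rho_d\le s\alpha^2<2\rho_d$. At this size, using $p\ge2$,
\[
\sigma^2\rho_d\ge\Lambda^2\alpha^{2p-4}\rho_d^2\ge\Lambda^2\rho_d^p.
\]
By \eqref{eq:budget}, Lemma~\ref{lem:weak} applies to $y$ with $q=1$ and gives $\beta\ge\sqrt{\rho_d}/21$. Also $\kappa\alpha\le\sqrt{2\rho_d}/60\le\sqrt{\rho_d}/42$. Hence $\sigma(\beta-\kappa\alpha)\ge\sigma\sqrt{\rho_d}/42\ge4h$.

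Suppose next that $\rho_d>\alpha^2$, and take $s=1$. Lemma~\ref{lem:weak} applies to $\widetilde Y$ with $q=p$. Since $(21\sqrt p)^{1/p}\le6$, it gives $\beta\ge\sqrt{\rho_d}/6>\alpha/6$. Then $\sigma(\beta-\kappa\alpha)\ge\Lambda\alpha^p/7\ge4h$ by \eqref{eq:start}.

The last round accepts nothing, so its residual is not covered.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formal}]
Consider any $\lambda_0$ with $\lambda_D(K^\eps)<\lambda_0\le n^{3p/2}/3$. A sequence $z_1,\dots,z_T$ in $K^\eps$ defines the dictionary $\cV_d=\{\sum_iz_i^{\otimes m_d}\}$. We build such a sequence from the empty one, appending only points that are not covered at the time.

Its length stays below $T_0=(4n^3)^{m_D}$. Otherwise, Lemma~\ref{lem:perc} applies for every $d$ to the uniform prior $\pi_0$ on the sequence. Since $pd\le m_d/2$, H\"older's inequality then gives $\E\ip{z,z'}^{pd}\le2\rho_d^{pd}$. Thus
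\[
\chi^2_D(\pi_0,\lambda_0)\le2\sum_{d\ge1}\frac{(d/9)^d}{d!}\le2\sum_{d\ge1}(e/9)^d<1,
\]
which contradicts $\lambda_0>\lambda_D(K^\eps)$.

(a) Take $\lambda_0=2\lambda_D(K^\eps)$, which is allowed by \eqref{eq:apriori}. Append uncovered points of $K^\eps$ until none is left. By Lemma~\ref{lem:boost}, the output has $x-\ip{u,x}u\notin K^\eps$. Since $x\in K$, this forces $|\ip{u,x}|>\eps$.

(b) Take $\lambda_0=\min\{\lambda/(C_2p\log n),\,n^{3p/2}/3\}$. This exceeds $\lambda_D(K^\eps)$ by \eqref{eq:apriori} and the hypothesis, with $C=2C_2$. A training step draws $x\sim\pi$. If $x$ is not covered, it appends $x$. Otherwise it simulates $Y$ and runs Algorithm~\ref{alg:boost}. It then appends the final residual if this is uncovered and $|\ip{u,x}|\le\eps$. Every appended point lies in $K^\eps$, so fewer than $T_0$ steps append anything.

We stop training after a uniformly random number of steps in $\{0,\dots,1000T_0-1\}$, as in \cite{HW95}, and run Algorithm~\ref{alg:boost} on the real input. The real instance is distributed as the next training instance, so it would cause an append with probability at most $1/1000$. A failure without an append violates the conclusion of Lemma~\ref{lem:boost}, which has probability at most $n^{-10}$. Training takes time $n^{O(pD)}$.
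\end{proof}

We will also use the algorithm with a single list.

\begin{corollary}\label{cor:list}
Let $K$ be a set of unit vectors, $1\le D\le n$, $m=2pD+2$ and $\rho\ge n^{-2}$. Suppose that a list of at most $n^{3m}$ moment tensors of order $m$ contains a $\rho$-witness for each $z\in K^\eps$. If $\lambda\ge Cp\sqrt D\,\rho^{-p/2}\log n$, then Algorithm~\ref{alg:boost} reaches correlation $\eps$ with probability at least $1-n^{-10}$, for every $x\in K$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:boost} with this list as $\cV_D$, the other lists empty, and $\lambda_0^2=D/(9\rho^p)$.
\end{proof}

\subsection{Recovery without a neighborhood}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
The construction in Theorem~\ref{thm:formal}(a), applied to $K$ itself, gives a dictionary that covers $K$ with $\lambda_0=2\lambda_D(K)$. Split $Y$ into three samples with strength $\Lambda=\lambda/\sqrt3$. Then \eqref{eq:budget} holds. So step 2 of Algorithm~\ref{alg:boost}, run on the first two samples, gives $u$ satisfying \eqref{eq:start}. Contracting the third sample with $u^{\otimes(p-1)}$ gives $\sigma x+g$, where $g\sim\cN(0,I)$ and
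\[
|\sigma|\ge\Lambda\alpha^p\ge\frac\Lambda{126\sqrt p\,\lambda_0}\ge100\sqrt n.
\]
With probability $1-e^{-\Omega(n)}$ we have $\norm g\le2\sqrt n$. The normalized vector then has correlation at least $0.99$.
\end{proof}

\section{Computational Bounds for Structured Signals}\label{sec:classes}

Throughout this section, $t=pD$. We use three short lemmas, proved in Appendix~\ref{sec:classproofs}.

\begin{lemma}\label{lem:sym}
Let $\Gamma$ be a compact group of orthogonal matrices and let $\gamma$ be an independent Haar element. Let $z$ be a finitely supported random vector, and let $\hat z\in\conv(\Gamma z)$ be a function of $z$. For even $m$, we have $\E\ip{\gamma\hat z,\hat z'}^m\le\E\ip{z,z'}^m$.
\end{lemma}

\begin{lemma}\label{lem:lower}
Suppose that a prior on $K$ is invariant under $x\mapsto-x$ and has $\norm{\ip{x,x'}}_{L^m}\le\rho\sqrt{m/t}$ for all even $m\le t$. Then $\lambda_D(K)\ge\sqrt{D/(2e)}\,\rho^{-p/2}$.
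\end{lemma}

\begin{lemma}\label{lem:gausswit}
Let $g$ be a standard Gaussian vector in a subspace $H$, and let $m$ be even. Then $\norm{\ip{g,g'}}_{L^m}\le\mu_m\sqrt{\dim H+m}$, where $\mu_m=\norm{\cN(0,1)}_{L^m}\in[c\sqrt m,\sqrt m]$. Moreover, $\E g^{\otimes m}$ is a $\rho$-witness for $z$ with $\rho=c\norm{P_Hz}^2\sqrt{m/(\dim H+m)}$.
\end{lemma}

\subsection{Reflective sets}

\begin{proof}[Proof of Theorem~\ref{thm:refl}]
Since $(1-\eps)K\subseteq K^\eps$, we have $\lambda_D(K^\eps)\ge(1-\eps)^{-p}\lambda_D(K)$.

For the other direction, take a finitely supported prior on $K^\eps$. Each $z$ in its support has $\norm{P_Hz}\ge1-\eps$ for one of the subspaces $H$ that make up $K$. Put $\hat z=(1-\eps)P_Hz/\norm{P_Hz}$. As $-I\in\Gamma$ and $P_H\in\conv\Gamma$, we have $\hat z\in\conv(\Gamma z)$. The law of $\gamma\hat z$ is a prior on $(1-\eps)K$. Its odd overlap moments vanish, and by Lemma~\ref{lem:sym} its even ones are at most those of $z$. So its $\chi^2_D$ is no larger, at every $\lambda$.
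\end{proof}

\subsection{Families of supports}

We use Hitczenko's inequality \cite{Hit93}. If $\xi_i$ are independent uniform signs, $b^*$ is the nonincreasing rearrangement of $(|b_i|)$, and $\ell\ge2$ is an integer, then
\begin{equation}\label{eq:hit}
\Big\lVert\sum_i\xi_ib_i\Big\rVert_{L^\ell}\gtrsim\sum_{i\le\ell}b_i^*+\sqrt\ell\,\Big(\sum_{i>\ell}(b_i^*)^2\Big)^{1/2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:supports}]
For the lower bound, take a prior that attains $\nu$ and give the coordinates independent random signs. Khintchine's inequality gives $\norm{\ip{x,x'}}_{L^m}\le\sqrt{m/\nu}$ for even $m\le t$. Apply Lemma~\ref{lem:lower} with $\rho=\sqrt{t/\nu}$.

For the algorithm, let $m=2t+2$. By Corollary~\ref{cor:list}, it suffices to give a list with a $c\sqrt{t/\nu}$-witness for each $z\in K_\cF^{0.99}$. Choose $S\in\cF$ such that the restriction $z_S$ has norm at least $0.01$. Let $\theta=(t\nu)^{-1/2}$, and call $i\in S$ \emph{heavy} if $z_i^2>\theta\norm{z_S}^2$.

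Suppose that the heavy coordinates carry at least half of $\norm{z_S}^2$. Then some $t$ or fewer coordinates carry a fraction at least $\min\{1/2,t\theta\}\ge\frac12\sqrt{t/\nu}$ of it. We put in the list the Gaussian moment tensors of all coordinate subspaces of dimension $t$. By Lemma~\ref{lem:gausswit}, one of them is the required witness.

Let $Z$ be the set of remaining $z$. For $z\in Z$, restrict $z$ to the coordinates of $S$ that are not heavy. The restriction has norm at least $0.005$, and its normalization $\bar z$ lies in $K_\cF$ and has $\norm{\bar z}_\infty^2\le2\theta$. Take any finitely supported prior on $Z$, and put $b_i=\bar z_i\bar z_i'$. Lemma~\ref{lem:sym}, for the group of sign changes, gives
\[
\norm{\ip{z,z'}}_{L^m}\gtrsim\Big\lVert\sum_i\xi_ib_i\Big\rVert_{L^{2t}}.
\]
When $\norm b^2\ge1/(2\nu)$, we have $\norm b_\infty\le2\theta\le3\norm b/\sqrt t$. In that case the right side of \eqref{eq:hit}, with $\ell=2t$, is at least $c\sqrt t\norm b$. This is clear if the tail holds half of $\norm b^2$, and otherwise the first sum is at least $\norm b^2/(2\norm b_\infty)$. By the triangle inequality and the definition of $\nu$,
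\[
\norm{\ip{z,z'}}_{L^m}^2\gtrsim t\,\Big\lVert\norm b^2\,\mathbf 1\{\norm b^2\ge\tfrac1{2\nu}\}\Big\rVert_{L^t}\ge\frac t{2\nu}.
\]
Let $\rho=c\sqrt{t/\nu}$ with $c$ small. Then no prior on $Z$ satisfies the conclusion of Lemma~\ref{lem:perc}. So the process of appending points of $Z$ for which the current sum is not a $\rho$-witness must stop. The final sum is a $\rho$-witness for all of $Z$, and we add it to the list. The list has at most $n^t+1$ members.
\end{proof}

\subsection{Sparse and low-rank signals}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Let $\rho_*=\max\{\sqrt{t/n},t/k\}$, so that $\lambda_*=\sqrt D\rho_*^{-p/2}$.

\emph{Algorithms.} Let $m=2t+2$. By Corollary~\ref{cor:list}, we need a $c\rho_*$-witness for each $z\in K^{0.99}$. All tensors below can be computed in time $n^{O(t)}$ by Wick's formula. Lemma~\ref{lem:gausswit} with $H=\R^n$ gives a $c\sqrt{t/n}$-witness. It remains to find a $ct/k$-witness.

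In the sparse case, some $t$ coordinates of $z$ have squared norm at least $10^{-4}t/k$. We use Lemma~\ref{lem:gausswit} with all coordinate subspaces of dimension $t$.

In the low-rank case, the singular values of $z$ satisfy $\sum_{i\le j}s_i^2\ge10^{-4}j/r$ for $j\le r$. If $t\le N$, take $g=ab^\top$ with independent $a,b\sim\cN(0,I_N)$. Jensen's inequality gives $\norm{\ip{g,z}}_{L^m}\ge s_1\mu_m^2$, and Lemma~\ref{lem:gausswit} gives $\norm{\ip{g,g'}}_{L^m}\le\mu_m^2(N+m)$. So $\E g^{\otimes m}$ is a $\rho$-witness with $\rho=s_1^2\mu_m^2/(N+m)\gtrsim t/k$.

If $t>N$, let $j=\lceil t/N\rceil\le r$. For each subspace $E$ spanned by $j$ vectors in $\{-N,\dots,N\}^N$, let $H_E$ be the space of matrices with columns in $E$. There are at most $n^{2t}$ such spaces, each of dimension at most $2t$. Let $u_1,\dots,u_j$ be the top left singular vectors of $z$. Rounding the vectors $Nu_i$ to integers gives an $E$ with $\norm{P_Eu_i}^2\ge3/4$ for all $i\le j$. Then $\norm{P_{H_E}z}^2\ge\frac34\sum_{i\le j}s_i^2\gtrsim t/k$, and Lemma~\ref{lem:gausswit} applies.

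\emph{Lower bounds.} By Lemma~\ref{lem:lower} with $\rho=C\rho_*$, it suffices to find a symmetric prior with
\[
\norm{\ip{x,x'}}_{L^m}\lesssim\sqrt{m/n}+m/k\qquad\text{for even }m.
\]
In the sparse case, take $k$ disjoint blocks of $\lfloor n/k\rfloor$ coordinates. In each block, give one random coordinate the value $\pm1/\sqrt k$ with a random sign. Then $k\ip{x,x'}$ is a sum of $k$ independent symmetric variables in $[-1,1]$, each of variance at most $2k/n$. Bernstein's inequality gives the bound.

In the low-rank case, take $x=O_1\Pi O_2^\top/\sqrt r$, where $O_1,O_2$ are independent Haar orthogonal matrices and $\Pi$ is a coordinate projector of rank $r$. Then $r\ip{x,x'}$ is distributed as the inner product of the $r\times r$ corners of two independent Haar matrices. We compare with Gaussian matrices as in \cite{MP81}. An $N\times N$ standard Gaussian matrix has polar decomposition $G=O(G^\top G)^{1/2}$ with $O$ Haar. Moreover $\E[G\mid O]=\beta O$, where $\beta\gtrsim\sqrt N$ is the mean singular value of $G$. Jensen's inequality and Lemma~\ref{lem:gausswit} give
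\[
\norm{\ip{x,x'}}_{L^m}\le\frac{\sqrt{m(r^2+m)}}{r\beta^2}\lesssim\frac{\sqrt m}N+\frac m{rN}.\qedhere
\]
\end{proof}

\section{Information-theoretic Lower Bound}\label{sec:info}

The following example shows that the radius in Theorem~\ref{thm:main} and the factor $\sqrt n$ in Theorem~\ref{thm:order} are optimal for fixed $p$, whatever the running time.

\begin{proposition}\label{prop:sharp}
Let $0\le\eps'<\delta<\eps<1$ and $K=\{x:\norm x=1,\ x_1=\delta\}$. Then $\lambda_D(K^{\eps'})\le(\delta-\eps')^{-p}$ for every $D$. However, for $x$ uniform on $K$, every estimator reaches correlation $\eps$ with probability at most
\[
\sqrt2\exp\big(\lambda^2/2-(n-1)(\eps-\delta)^2/4\big).
\]
\end{proposition}

\begin{proof}
Every prior on $K^{\eps'}$ has $\E\ip{x,x'}^p\ge(\E x_1^p)^2\ge(\delta-\eps')^{2p}$. The term $d=1$ of \eqref{eq:def} gives the first claim.

If the input is pure noise, the output $u$ is independent of $x$. Concentration on the sphere then gives $\Pr[|\ip{u,x}|\ge\eps]\le2e^{-(n-1)(\eps-\delta)^2/2}$. The density of $(x,Y)$ with respect to $(x,W)$ has second moment $e^{\lambda^2}$. The Cauchy--Schwarz inequality gives the second claim.
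\end{proof}

\appendix
\section{Deferred proofs and details}\label{sec:deferred}

\subsection{Gaussian inequalities}\label{sec:gauss}

\begin{proof}[Proof of Lemma~\ref{lem:pz}]
Let $\mathcal E$ be the event in question. Outside $\mathcal E$ we have $F^2\le G/((1+1/q)Q)$. Hence $\E[F^2\mathbf 1_{\mathcal E}]\ge\E F^2/(q+1)$. By Cauchy--Schwarz, the left side is at most $(\E F^4\cdot\Pr[\mathcal E])^{1/2}$. Gaussian hypercontractivity \cite{OD14} gives $\E F^4\le9^j(\E F^2)^2$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:amp}]
We use reverse hypercontractivity \cite{Bor82,MOS13}. For $\varrho$-correlated standard Gaussian vectors $W,W'$ and nonnegative functions $\phi,f$, it states that $\E\phi(W)f(W')\ge\norm\phi_{L^a}\norm f_{L^b}$ whenever $0<a,b<1$ and $(1-a)(1-b)\ge\varrho^2$.

Take $W'=(W+Z)/\sqrt2$ and $a=b=1/4$. Let $\phi$ be the indicator of the set of $W$ on which the conclusion fails, and let $\delta$ be its measure. Since $f^{1/4}\ge f$, we obtain $\delta e^{-8L}\ge\delta^4e^{-4L}$. So $\delta\le e^{-4L/3}$.
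\end{proof}

\subsection{Proofs for the weak estimate}\label{sec:weakproof}

We analyze steps 2 and 3 of Algorithm~\ref{alg:trial} separately. In the next two lemmas, the $Y_j$ and $Y_j'$ are independent order-$q$ samples of $z$ with strength $\tau$.

\begin{lemma}\label{lem:matrix}
Let $V$ be a $\rho$-witness for $z$ of order $m=qJ+2$, with $J\ge2$ even, and let $\tau^2\rho^q\ge2q$. With probability at least $(q+1)^{-2}9^{-J}$, the matrix $U=V(Y_1,\dots,Y_J,\cdot,\cdot)$ is nonzero and $A=|U|/\norm U$ satisfies $(z^\top Az)^q\ge\rho^q/(2eq)$.
\end{lemma}

\begin{proof}
Write $V=\E g^{\otimes m}$, so that $U=\E_g\big[gg^\top\prod_j\ip{Y_j,g^{\otimes q}}\big]$. Put
\[
a=\ip{g,z}\ip{g',z},\qquad b=\ip{g,g'},\qquad\omega=(a^q+b^q/\tau^2)^J.
\]
Since $J$ is even, $\omega\ge0$. For fixed $g$ and $g'$, we have $\E\ip{Y_j,g^{\otimes q}}\ip{Y_j,g'^{\otimes q}}=\tau^2a^q+b^q$. By independence of the samples,
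\[
\E\norm U^2=\tau^{2J}\,\E[\omega b^2],\qquad\E(z^\top Uz)^2=\tau^{2J}\,\E[\omega a^2].
\]
Also $\E z^\top Uz=\tau^J\ip{V,z^{\otimes m}}$. Jensen's inequality and the witness property give
\begin{equation}\label{eq:denominator}
\E[\omega a^2]\ge\ip{V,z^{\otimes m}}^2\ge\rho^m\norm V^2=\rho^m\,\E b^m>0.
\end{equation}

Let $\theta=(2q)^{1/q}/\rho$, so that $\theta^q\le\tau^2$. If $|b|\le\theta|a|$, then $\omega b^2\le\theta^2\omega a^2$. Otherwise $|a^q+b^q/\tau^2|\le2|b|^q/\theta^q=\rho^q|b|^q/q$, and so $\omega b^2\le q^{-J}\rho^{m-2}b^m$. Both bounds are nonnegative. Adding them and using \eqref{eq:denominator},
\[
\E[\omega b^2]\le(\theta^2+q^{-J}\rho^{-2})\,\E[\omega a^2]\le(1+1/q)\,\theta^2\,\E[\omega a^2].
\]
Apply Lemma~\ref{lem:pz} with $F=z^\top Uz$ and $G=\norm U^2$. With the stated probability, $\norm U<(1+1/q)\theta\,|z^\top Uz|$. Since $z^\top|U|z\ge|z^\top Uz|$, this gives $(z^\top Az)^q\ge1/(e\theta^q)$.
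\end{proof}

\begin{lemma}\label{lem:vector}
Let $A\succeq0$ be fixed, with $\norm A=1$. Let $\eta=z^\top Az$ and suppose that $\tau^2\eta^q\ge2q$. With probability at least $(q+1)^{-2}9^{-J'-1}$, the vector $v$ in step 3 of Algorithm~\ref{alg:trial} is nonzero and satisfies $\ip{v/\norm v,z}^{2q}\ge e^{-3}\eta^q$.
\end{lemma}

\begin{proof}
Since $A^2\preceq A$, we have $\norm{Az}^2\le\eta$. We show that
\begin{equation}\label{eq:ratio}
\eta\,\E\norm v^2\le(1+1/q)^2\,\E\ip{v,z}^2.
\end{equation}

For odd $q$, we have $v=A(\tau\eta^{(q-1)/2}z+g)$ with $g\sim\cN(0,I)$. So $\E\ip{v,z}^2\ge\tau^2\eta^{q+1}$ and $\E\norm v^2\le\tau^2\eta^q+1$. These imply \eqref{eq:ratio}.

For even $q$, we have $v_j=A(\tau\eta^{(q-2)/2}zz^\top+G_j)v_{j-1}$, where the $G_j$ are independent standard Gaussian matrices. Hence
\[
\E\ip{v_j,z}^2\ge\tau^2\eta^q\,\E\ip{v_{j-1},z}^2,\qquad
\E\norm{v_j}^2\le\tau^2\eta^{q-1}\,\E\ip{v_{j-1},z}^2+\E\norm{v_{j-1}}^2.
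\]
The ratios $Q_j=\eta\,\E\norm{v_j}^2/\E\ip{v_j,z}^2$ therefore satisfy $Q_j\le1+Q_{j-1}/(2q)$. Also $Q_0=\eta n/\norm z^2\le n$. It follows that
\[
Q_{J'}\le\frac1{1-1/(2q)}+\frac n{(2q)^{J'}}\le1+\frac1q+\frac1{2q},
\]
which is \eqref{eq:ratio}.

Finally, $\ip{v,z}$ has degree at most $J'+1$ in the Gaussians. By Lemma~\ref{lem:pz}, $\eta\norm v^2<(1+1/q)^3\ip{v,z}^2$ with the stated probability. Raising this to the power $q$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weak}]
There are $n^{O(m)}$ trials, and each takes time $n^{O(m)}$. Each trial receives a sample with strength $\sigma/2$, so $\tau^2=\sigma^2/(4(J+J'))$. Since $q(J+J')\lesssim m\log n$, a large $C_0$ ensures $\tau^2\rho^q\ge11q^2$.

Suppose that the trial picks the witness. Then Lemma~\ref{lem:matrix} applies. On its event, $\eta=z^\top Az$ satisfies $\tau^2\eta^q\ge11q/(2e)\ge2q$, so Lemma~\ref{lem:vector} applies too. As $2e^4<110$, the trial returns $v$ with
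\begin{equation}\label{eq:good}
|\ip{v,z}|^q\ge\sqrt{\rho^q/(110q)}
\end{equation}
with probability at least $n^{-3m}(q+1)^{-4}9^{-J-J'-1}$. This is at least $e^{-L}$ when $C_1$ is large.

Let $f$ be the probability of \eqref{eq:good}, over the trial's own randomness, as a function of the noise in its input. By Lemma~\ref{lem:amp}, with probability at least $1-e^{-L}$ over $Y$, each trial succeeds with conditional probability at least $e^{-8L}$. The trials are independent given $Y$. So with probability at least $1-2e^{-L}$, one of them satisfies \eqref{eq:good}.

There are at most $2e^{9L}$ candidates, and they are independent of $Y'$. With probability at least $1-e^{-L}$, every score $\ip{Y',v^{\otimes q}}$ is within $5\sqrt L$ of $\sigma\ip{v,z}^q/\sqrt2$. The returned vector then satisfies
\[
\ip{v,z}^q\ge\sqrt{\frac{\rho^q}{110q}}-\frac{10\sqrt{2L}}\sigma\ge\frac12\sqrt{\frac{\rho^q}{110q}}\ge\frac{\rho^{q/2}}{21\sqrt q},
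\]
provided $C_0$ is large compared with $C_1$. The failure probability is at most $3e^{-L}\le n^{-20}$.
\end{proof}

\subsection{Proofs for computational bounds}\label{sec:classproofs}

\begin{proof}[Proof of Lemma~\ref{lem:sym}]
The function $F(y,y')=\E_\gamma\ip{\gamma y,y'}^m$ is convex and $\Gamma$-invariant in each argument. So $F(\hat z,\hat z')\le F(z,\hat z')\le F(z,z')$. The operator $\Pi=\E\gamma^{\otimes m}$ is an orthogonal projector. Hence $\E F(z,z')=\norm{\Pi\,\E z^{\otimes m}}^2\le\norm{\E z^{\otimes m}}^2=\E\ip{z,z'}^m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Let $\lambda^2=D\rho^{-p}/(2e)$. The terms of \eqref{eq:def} with $pd$ odd vanish. Since $p\ge2$, every other term is at most
\[
\Big(\frac{e\lambda^2}d\,\rho^p\Big(\frac dD\Big)^{p/2}\Big)^d\le\Big(\frac{e\lambda^2\rho^p}D\Big)^d=2^{-d}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gausswit}]
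Let $a=\dim H$. Conditioning on $g$ gives
\[
\E\ip{g,g'}^m=\mu_m^m\,\E\norm g^m=\mu_m^m\,a(a+2)\cdots(a+m-2)\le\mu_m^m(a+m)^{m/2}.
\]
Also $\norm{\ip{g,z}}_{L^m}=\mu_m\norm{P_Hz}$. So the inequality of Definition~\ref{def:witness} holds with $\rho=\mu_m\norm{P_Hz}^2/\sqrt{a+m}$. The bounds on $\mu_m$ follow from $(m/2)!\le(m-1)!!\le m^{m/2}$.
\end{proof}

\end{document}
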